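# A Short Proof That Computing Committee Accuracy Is #P-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee of independent workers with known accuracies answers a binary question whose two answers are equally likely. Liu, Shen and Shen showed that computing the accuracy of the best aggregated answer is #P-hard under Turing reductions. We give a short, exact proof of their theorem. From a graph we build three committees that differ in one worker. After denominators are cleared, the second difference of their accuracies is a known multiple of the number of perfect matchings. The proof needs no logarithmic weights, tie-breaking or error estimates. We also deduce that finding an optimal committee to hire is #P-hard in the same sense.

**Keywords:** Crowdsourcing · Answer aggregation · #P-hardness

## 1 Introduction

A requester on a crowdsourcing platform can protect herself against mistakes by putting the same question to several workers. To decide whether a committee is worth its price, she needs to know how often its aggregated answer is right. Liu, Shen and Shen [5] study this decision in an auction setting. Their central hardness result [5, Theorem 3] is that computing this probability is #P-hard.

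Their proof encodes a subset sum instance in the workers' logarithmic voting weights. It makes all accuracies so close to 1/2 that the answer profiles are almost equally likely, and it removes the contribution of ties with an additional worker. It then bounds the remaining probability from both sides and rounds it to a count.

In this paper, we replace these steps with one identity. We fix all workers but one and vary the last. With denominators cleared, the accuracy is a sum of terms proportional to $\max\{s,k\}$, where the integer $k$ describes the last worker and the integer $s$ describes an answer profile. A second difference in $k$ cancels every term with $s\ne k$. The surviving terms are all equal, so we can count them by a division. The reduction evaluates the accuracy three times, where that of [5] evaluates it twice. The only hardness result it uses is Valiant's theorem on perfect matchings.

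### 1.1 Related Works

Nitzan and Paroush [7] showed that the best way to aggregate independent answers is a weighted majority vote. Zheng et al. [9] showed that computing its accuracy is NP-hard.

Two #P-hardness results from other areas are close to ours. Murtagh and Vadhan [6] treat the optimal composition of differentially private algorithms. Their formula contains a sum over subsets that, up to scaling and an additive term, has the form in our Lemma 2. Their hardness proof is a chain of four reductions through partition problems. Bhattacharyya et al. [1] treat the total variation distance between two product distributions. Their proof passes through an intermediate counting problem, splits into two cases, and isolates ties with an exponentially small perturbation. Committee accuracy corresponds to pairs of distributions with marginals $a_i$ and $1-a_i$, and their instances do not have this form. We follow [1] in encoding subset products by probabilities $r/(1+r)$.

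The other ingredients also have earlier sources. Encoding an exact cover by a product of primes is due to Yao (see [3, p. 224]). Gopalan, Nisan and Roughgarden [4, Appendix A] count partitions by subtracting two values of a piecewise linear sum. Recovering a point mass by a second difference is familiar from option pricing [2]. Our contribution is to combine these ideas in a single reduction in which every breakpoint is an integer, so that no perturbation has to be chosen or analyzed.

## 2 Model

We use the model of [5]. The true answer is uniform on $\{0,1\}$. Worker $i$ is correct with probability $a_i\in[1/2,1]$, independently of the true answer and of the other workers. The requester sees the *profile* of answers given by a committee $C$ and makes a guess. The *accuracy* $A(C)$ is the largest probability of a correct guess that she can achieve. For each profile she does best to choose the likelier answer, so

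$$A(C)=\sum_{z\in\{0,1\}^C}\ \max_{\theta\in\{0,1\}}\Pr[\text{the profile is } z \text{ and the true answer is }\theta]. \tag{1}$$

This is the quantity used in Lemma 6 and Theorem 3 of [5].

Replacing $a_i$ by $1-a_i$ does not change $A(C)$, since the requester can negate that worker's answer. We may therefore describe a committee using an accuracy below 1/2, with the understanding that it is replaced by its complement before $A$ is evaluated.

All inputs are fractions written in binary. As in [5], hardness is under polynomial-time Turing reductions.

## 3 Hardness of Computing Accuracy

**Theorem 1 ([5, Theorem 3]).** *Given the rational accuracies $a_i\in[1/2,1]$ of the workers in a committee $C$, it is #P-hard to compute $A(C)$.*

We reduce from the following classical problem.

**Lemma 1 (Counting Perfect Matchings, Valiant [8]).** *Given a bipartite graph $G$, it is #P-hard to compute the number $\operatorname{pm}(G)$ of its perfect matchings.*

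We first compute the accuracy of the committees that the reduction will use. Let $E$ be a set of workers in which worker $e$ has accuracy $r_e/(1+r_e)$ for a positive integer $r_e$. Write

$$r(S)=\prod_{e\in S}r_e,\qquad Q=r(E),\qquad D=\prod_{e\in E}(1+r_e).$$

Thus $r(S)/D$ is the probability that the correct workers in $E$ are exactly those in $S$.

**Lemma 2 (Accuracy with One Extra Worker).** *For a positive integer $k$, let $C_k$ consist of $E$ and one extra worker of accuracy $Q/(Q+k)$. Then*

$$F(k):=(Q+k)\,D\,A(C_k)=\sum_{S\subseteq E} r(E\setminus S)\,\max\{r(S)^2,\,k\}. \tag{2}$$

*Proof.* Fix a profile, and let $S$ be the set of workers in $E$ who agree with the extra worker. If he is right, the correct workers in $E$ are those in $S$. If he is wrong, they are those in $E\setminus S$. The two probabilities compared in Eq. (1) are therefore

$$\frac12\cdot\frac{Q}{Q+k}\cdot\frac{r(S)}{D}\qquad\text{and}\qquad\frac12\cdot\frac{k}{Q+k}\cdot\frac{r(E\setminus S)}{D}.$$

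Each $S$ arises from exactly two profiles, so $F(k)=\sum_{S}\max\{Q\,r(S),\ k\,r(E\setminus S)\}$. Substituting $Q=r(S)\,r(E\setminus S)$ gives Eq. (2). □

*Proof of Theorem 1.* Let $G=(V,E)$ be a bipartite graph with $n\ge2$ vertices. Label the vertices with the first $n$ primes $p_v$, and let $T=\prod_{v\in V}p_v$. Regard each edge $e=uv$ as a worker with $r_e=p_up_v$. The exponent of $p_v$ in $r(S)$ is the number of edges of $S$ at $v$. Hence $r(S)=T$ exactly when $S$ is a perfect matching.

For integers $s$ and $t$,

$$\max\{s,t-1\}-2\max\{s,t\}+\max\{s,t+1\}=\begin{cases}1&\text{if } s=t,\\ 0&\text{otherwise.}\end{cases}$$

Applying this to each term of Eq. (2), with $s=r(S)^2$ and $t=T^2$, gives

$$F(T^2-1)-2F(T^2)+F(T^2+1)=\sum_{S:\ r(S)=T} r(E\setminus S)=\frac QT\cdot\operatorname{pm}(G).$$

So three evaluations of $A$ determine $\operatorname{pm}(G)$. The $n$-th prime is $O(n\log n)$, so the labels can be found by trial division, and all numbers involved have $O((n+|E|)\log n)$ bits. The reduction therefore runs in polynomial time, and Lemma 1 completes the proof. □

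**Remark.** The theorem also holds if accuracies are finite binary expansions and $A$ is only computed to a requested number of bits. The success probability of any fixed guessing rule is affine in each $a_i$, with slope in $[-1,1]$. Changing one accuracy by $\eta$ thus changes $A$ by at most $|\eta|$. If we keep $b$ bits of each accuracy and of the output, the error in $A(C_k)$ is at most $(|E|+2)2^{-b}$. Rounding recovers the integer $F(k)$ once $2^b>2(|E|+2)(Q+k)D$, which requires only polynomially many bits.

## 4 Hardness of Selecting Workers

The optimal mechanism of [5] assigns each worker a virtual cost $\varphi_i$ and, for a reward $R$, hires a committee that maximizes

$$2R\cdot A(C)-R-\sum_{i\in C}\varphi_i. \tag{3}$$

The introduction of [5] states that this selection problem inherits the hardness of computing $A$. A selection algorithm returns only a committee, and not its accuracy, so we supply the reduction.

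**Corollary 1.** *Given rational accuracies and non-negative rational virtual costs, it is #P-hard to find a committee maximizing Eq. (3), even when $R=1$ and only one virtual cost is nonzero.*

*Proof.* We use a selection algorithm to compute $A([m])$, where $[j]=\{1,\dots,j\}$. Since $A(\emptyset)=1/2$, it suffices to find each increment $\Delta_j=2A([j])-2A([j-1])$. The function $A$ is monotone, because the requester can ignore an answer. Together with Eq. (1), this shows that $\Delta_j\in\{0,1/M,\dots,1\}$, where $M$ is the product of the denominators of the accuracies.

Offer only the workers in $[j]$, with virtual cost $\varphi$ for worker $j$ and $0$ for the others. By monotonicity, the best value of Eq. (3) with worker $j$, minus the best value without him, is $\Delta_j-\varphi$. If $\varphi\in(0,1)$ is an odd multiple of $1/(2M)$, this difference is nonzero. Any optimal committee then contains $j$ exactly when $\Delta_j>\varphi$. Binary search finds $\Delta_j$ with $O(\log(2M))$ selections, and Theorem 1 applies. □

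These virtual costs do occur in the model of [5]: when costs are uniform on $[0,1]$, a worker with cost $c$ has virtual cost $2c$.

## 5 Conclusion

We proved that committee accuracy is #P-hard by expressing the number of perfect matchings as an exact linear combination of three accuracies. The hardness of optimal hiring follows by binary search.

In our committees, every accuracy except that of the extra worker has a numerator and denominator bounded by a polynomial in the size of the graph. Our argument does not decide whether the problem remains #P-hard when every accuracy must satisfy such a bound.
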